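# SPAFT: Sparse Orthogonal Kronecker and Butterfly Transforms with Additive Error via Implicit Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling reduces the number of tensor entries that a least squares step reads, but combining $R$ sampled rows with $R$ columns still costs $R^2$ operations when done directly. Sparse Fourier transforms avoid this cost by using group structure. We show that, for additive error, group structure is unnecessary. We treat every butterfly recursion whose steps are contractions with efficiently accessible coefficients. This class contains all Kronecker products of orthonormal factors and the Cooley–Tukey FFT. Given entry queries and conditional length-squared sampling for an input $\mathbf b$, our sparse fast transform (SPAFT) approximates *all* outputs to within $\|\mathbf b\|/\sqrt K$. It takes time $K^{1+o(1)}$ when the depth and width of the recursion are $K^{o(1)}$, whereas a single output already requires $\Omega(K)$ queries. For Fourier transforms with small radices, entry queries suffice, and the dependence on the dimension is polynomial for each fixed exponent of $K$ above one. A second algorithm uses only entry queries and estimates any $R$ prescribed outputs with expected total squared error $\epsilon\|\mathbf b\|^2$. Its expected time is $R^{1+o(1)}/\epsilon$ when the depth and width are $R^{o(1)}$.

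## 1 Introduction

Many tensor computations contract a large array against a collection of rank-one tensors. Examples include the core update of the higher-order SVD (HOSVD), the multidimensional Fourier transform, and expansions in orthogonal polynomials. For tensors of high order both the input and the output are too large to scan. One would like to pay only for the part of the output that is kept.

The SPALS algorithm of Cheng, Peng, Perros and Liu [5] showed how to sample such contractions. It mixes leverage scores of an implicit design matrix with squared entries of the data, and it incurs additive error $\epsilon\|\boldsymbol{\mathcal T}\|^2$. Later work reduced the number of sampled rows to nearly $R/\epsilon$ for $R$ columns [2, 18]. The sampled matrix is dense, however, and it has about $R^2/\epsilon$ entries. These methods must also be told which columns to use.

Sparse Fourier transforms [10, 11, 16] overcome both difficulties by hashing frequencies through the group structure of the domain. A basis learned from data has no such structure. Even for the Fourier transform on $\mathbb Z_n^d$ with $n$ a power of two, the worst-case algorithms that we know of are exponential in $d$ or at least quadratic in the sparsity [3, 14].

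We show that the recursion behind a fast transform is enough to make it sparse. Our results apply to *contractive butterflies* of depth $L$ and width $\rho$, defined in Section 2. A Kronecker product of $N$ matrices of size $n\times r$ with orthonormal columns has $L=N\lceil\log_2 n\rceil$ and $\rho=\max(2,r)$. The contributions are as follows.

1. **All outputs at almost the cost of one.** Given conditional length-squared sampling of $\mathbf b$, we compute a sparse vector that approximates every output to within $\|\mathbf b\|/\sqrt K$. For every $\eta\in(0,1]$, the time is $K^{1+\eta}(L\rho\log K)^{O(1/\eta^2)}$ at constant failure probability (Theorem 4.1).

2. **Any prescribed outputs, from entry queries alone.** We estimate any $R$ outputs with expected total squared error $\epsilon\|\mathbf b\|^2$. For every $\eta\in(0,1/2]$, the expected time is $R^{1+\eta}\rho^{O(1)}(L/\eta)^{O(1/\eta)}/\epsilon$ (Theorem 3.1). The set of outputs needs no structure.

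3. **Applications with additive error.** We obtain sparse HOSVD cores, a sparse FFT without exponential dependence on the dimension, and a Goldreich–Levin theorem for distributions with computable conditionals (Section 4.3).

Section 2 gives the definitions. Section 3 treats prescribed outputs by leverage sampling, and Section 4 presents SPAFT, which uses the data distribution. The two sections are independent. We compare with previous work in Section 5, examine the need for our assumptions in Section 6, and conclude in Section 7.

## 2 Notation and Background

We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf G^*$ for the conjugate transpose. Arithmetic, rounding, biased coin flips and entry queries have unit cost.

**Contractive Butterflies** Fix $L\ge1$ and $\rho\ge2$. The entries of $\mathbf b$ are indexed by the leaves of a rooted tree. All leaves have depth $L$, and each node has at most $\rho$ children. We write $\mathbf b_v$ for the part of $\mathbf b$ below the node $v$.

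Each node $v$ has a set $\Sigma_v$ of *labels* and a vector $\mathbf y_v$ with one block $\mathbf y_v(\sigma)\in\mathbb C^\rho$ for each label. A leaf $x$ has one label, with block $(b_x,0,\dots,0)$. At an internal node,

$$\mathbf y_v(\sigma)=\sum_{c\text{ child of }v}\mathbf G_{c,\sigma}\,\mathbf y_c(\pi_c(\sigma)).\tag{1}$$

The *gates* $\mathbf G_{c,\sigma}$ are $\rho\times\rho$ matrices. We require that each map $\pi_c:\Sigma_v\to\Sigma_c$ be at most $\rho$-to-one, and that the linear map $(\mathbf y_c)_c\mapsto\mathbf y_v$ have operator norm at most one. The output is $\mathbf y=\mathbf y_{\rm root}$. The norm requirement gives

$$\|\mathbf y_v\|^2\le\|\mathbf b_v\|^2,\qquad \sum_c\mathbf G_{c,\sigma}\mathbf G_{c,\sigma}^*\preceq\mathbf I.\tag{2}$$

The butterfly is implicit. Nodes and labels have descriptions of length $\mathrm{poly}(L,\rho)$. Children, gates, and images and preimages under $\pi_c$ can be computed in time $\mathrm{poly}(L,\rho)$. Since $|\Sigma_v|\le\rho^L$, sorting labels also costs $\mathrm{poly}(L,\rho)$ per label.

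**Kronecker Products** Let $\mathbf U_k\in\mathbb R^{n_k\times r_k}$ have orthonormal columns, where $n_k\ge2$ and $k=1,\dots,N$. The core of a tensor $\boldsymbol{\mathcal T}$ is $(\mathbf U_1\otimes\cdots\otimes\mathbf U_N)^\top\mathrm{vec}(\boldsymbol{\mathcal T})$.

**Lemma 2.1.** *After $O(\sum_k n_kr_k^2)$ operations, the map from $\boldsymbol{\mathcal T}$ to its core is available as a contractive butterfly with $L=\sum_k\lceil\log_2n_k\rceil$ and $\rho=\max(2,r_1,\dots,r_N)$.*

*Proof.* Pad each mode with zeros to a power of two, and read the indices $i_1,\dots,i_N$ bit by bit. For mode $k$, compute a QR factorization along the binary tree of its rows [7]. For each bit string $u$, this defines a matrix $\mathbf Q_u$ with at most $r_k$ orthonormal columns. Its range contains the columns of $\mathbf U_k$ restricted to the rows that start with $u$. At single rows $\mathbf Q_u=1$, at the top $\mathbf Q_\emptyset=\mathbf U_k$, and

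$$\mathbf Q_u=\mathrm{diag}(\mathbf Q_{u0},\mathbf Q_{u1})\mathbf W_u,$$

where $\mathbf W_u$ has orthonormal columns. Computing all the $\mathbf W_u$ costs $O(n_kr_k^2)$.

Consider a node $(i_1,\dots,i_{k-1},u)$, where $u$ is a proper prefix of an index of mode $k$. For each tuple $\gamma=(\alpha_{k+1},\dots,\alpha_N)$, contract the slice below this node with the columns indexed by $\gamma$, and apply $\mathbf Q_u^\top$. If $u$ is nonempty, the result is the block with label $\gamma$. If $u$ is empty, split it into scalar blocks with labels $(\alpha_k,\gamma)$. Pad blocks and gates with zeros. Each step applies $\mathbf W_u^\top$ separately for each $\gamma$, so it is a contraction of the form (1). $\square$

## 3 Leverage Sampling for Prescribed Outputs

**Theorem 3.1.** *Consider a contractive butterfly, a set $\Lambda$ of $R$ output labels, $\epsilon\in(0,1]$ and $\eta\in(0,1/2]$. Using nonadaptive entry queries, one can compute an unbiased estimate $\hat{\mathbf y}$ on $\Lambda$ with*

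$$\mathbb E\sum_{\alpha\in\Lambda}\|\hat{\mathbf y}(\alpha)-\mathbf y(\alpha)\|^2\le\epsilon\|\mathbf b\|^2$$

*in expected time $R^{1+\eta}\rho^{O(1)}(L/\eta)^{O(1/\eta)}/\epsilon$.*

We send the outputs down the tree together. Outputs that reach the same label merge and share all later work. Those whose scores drift far apart are separated and sampled at different rates. The main point is that separations are rare.

### 3.1 Scores and Packets

For $\alpha\in\Lambda$, set $\sigma_{\rm root}(\alpha)=\alpha$ and $\boldsymbol\Phi_{\alpha,\rm root}=\mathbf I$. For a child $c$ of $v$, set

$$\sigma_c(\alpha)=\pi_c(\sigma_v(\alpha)),\qquad\boldsymbol\Phi_{\alpha,c}=\boldsymbol\Phi_{\alpha,v}\mathbf G_{c,\sigma_v(\alpha)}.$$

The *score* of $F\subseteq\Lambda$ at $v$ is $\mu_v(F)=\rho^{-1}\sum_{\alpha\in F}\|\boldsymbol\Phi_{\alpha,v}\|_F^2$. We have $\mu_{\rm root}(F)=|F|$, and (2) gives $\sum_c\mu_c(F)\le\mu_v(F)$. For a Kronecker product and a leaf $x$, the number $\rho\mu_x(F)$ is the leverage score of row $x$ in the columns $F$.

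Choose an integer $J\ge1$ such that $32Lj^2\le2^{\eta j}$ for all $j\ge J$. We can take $2^J=(L/\eta)^{O(1/\eta)}$.

A *packet* is a tuple $P=(v,F,\nu,\theta)$ with $\emptyset\ne F\subseteq\Lambda$ and $\nu,\theta>0$. Its *groups* are the classes of $F$ with a common label $\sigma_v$. The first packet is $({\rm root},\Lambda,1,1)$.

To form the successors of $P$ at a child $c$, put $\nu_c=\nu\mu_c(F)/\mu_v(F)$. Partition $F$ by $\sigma_c$ and discard classes of score zero. Each remaining class $g'$ is a union of groups of $P$. Give it the type $j=\lfloor\log_2(\mu_c(g')/\nu_c)\rfloor$.

- The classes with $|j|<J$, if there are any, form one successor, with parameters $\nu_c$ and $\theta$.
- For each type $j$ that occurs with $|j|\ge J$, the classes of that type form one successor, with parameters $2^j\nu_c$ and $\theta/(4Lj^2)$. We call this a *split*.

This defines a deterministic tree of packets. Every group $g$ of every packet satisfies

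$$2^{-J}\le\mu_v(g)/\nu\le2^J.\tag{3}$$

The ratio lies in $[1,2)$ at the root and just after a split.

**Lemma 3.2.** *(a) The values $\theta$ of the packets at any one node sum to at most $e$. (b) The values $\mu_v(F)/\theta$ of the packets at any one depth sum to at most $2R^{1+\eta}$.*

*Proof.* Passing from a node to a child multiplies the sum in (a) by at most $1+\sum_{j\ne0}1/(4Lj^2)\le1+1/L$. This proves (a).

For (b), define a walk on pairs $(P,g)$. Start with a uniformly random group of the first packet. Move from $v$ to $c$ with probability $\mu_c(g)/\mu_v(g)$, following the class $g'\supseteq g$ and its packet. With the remaining probability, stop. By induction, the walk visits $(P,g)$ with probability $\mu_v(g)/R$.

Let $\mathcal E_s$ be the event that the walk undergoes at least $s$ splits. Let $\theta_s$ and $H_s$ be the values of $\theta$ and $\mu_v(F)/\mu_v(g)$ just after split $s$. Thus $\theta_0=1$, $H_0=R$ and $H_s\ge1$. The sum in (b) is at most

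$$R\sum_{s\ge0}\mathbb E[H_s^\eta/\theta_s;\ \mathcal E_s].\tag{4}$$

Condition on the walk up to split $s$. Until the next split, $\nu/\mu_v(g)$ is a nonnegative supermartingale, if we set it to zero when the walk stops. Indeed,

$$\sum_{c:\,\mu_c(g)>0}\frac{\mu_c(g)}{\mu_v(g)}\cdot\frac{\nu_c}{\mu_c(g')}\le\frac{\sum_c\nu_c}{\mu_v(g)}\le\frac{\nu}{\mu_v(g)}.$$

Let $X$ be its value at split $s+1$, before $\nu_c$ is rescaled, divided by its value just after split $s$. Then $\mathbb E[X;\mathcal E_{s+1}]\le1$. The ratio $\mu_v(F)/\nu$ cannot increase between rescalings, so $H_{s+1}\le H_sX$.

If split $s+1$ has type $j$, then $2^{-j-1}\le X\le2^{1-j}$. For $j\ge J$, this gives $X^\eta\le2\cdot2^{-\eta|j|}$. For $j\le-J$, it gives $X^\eta=X\cdot X^{\eta-1}\le2X\cdot2^{-\eta|j|}$, because $\eta\le1/2$. In both cases, the choice of $J$ yields

$$4Lj^2X^\eta\le(1+X)/4.$$

Each term of the series in (4) is therefore at most half the preceding term. The first term is $R^\eta$. $\square$

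### 3.2 Sampling the Packets

*Proof of Theorem 3.1.* Give each packet the intensity $\lambda_P=\nu/\theta$, and start with one copy of the first packet. For each successor $P'$, each copy of $P$ creates a number of copies of $P'$ obtained by unbiased random rounding of $\lambda_{P'}/\lambda_P$. All roundings are independent. The variance of each is at most its mean, and the expected total number of copies of $P$ is $\lambda_P$.

*Error.* Let $\mathbf z_P$ have block $\boldsymbol\Phi_{\alpha,v}\mathbf y_v(\sigma_v(\alpha))$ for $\alpha\in F$, and zero blocks elsewhere. By (1), $\mathbf z_P$ is the sum of $\mathbf z_{P'}$ over its successors. Let $\mathbf Z_t$ be the sum of $\mathbf z_P/\lambda_P$ over all copies at depth $t$. Then $\mathbf Z_t$ is a martingale, and $\mathbf Z_0$ is the restriction of $\mathbf y$ to $\Lambda$.

Distinct groups of a packet have distinct labels, so (3) gives $\|\mathbf z_P\|^2\le\rho2^J\nu\|\mathbf y_v\|^2$. By independence, Lemma 3.2(a) and (2),

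$$\mathbb E\|\mathbf Z_t-\mathbf Z_{t-1}\|^2\le\sum_{P\text{ at depth }t}\frac{\|\mathbf z_P\|^2}{\lambda_P}\le e\rho2^J\sum_{v\text{ at depth }t}\|\mathbf y_v\|^2\le e\rho2^J\|\mathbf b\|^2.$$

The average of $\lceil eL\rho2^J/\epsilon\rceil$ independent samples of $\mathbf Z_L$ has the required error.

*Time.* We do not store the members of a group $g$. We store its label $\sigma$ and the matrix $\mathbf C_g=\sum_{\alpha\in g}\boldsymbol\Phi_{\alpha,v}^*\boldsymbol\Phi_{\alpha,v}$, whose trace determines its score. Merging uses the identity $\mathbf C_{g'}=\sum_{g\subseteq g'}\mathbf G_{c,\sigma}^*\mathbf C_g\mathbf G_{c,\sigma}$.

To evaluate $\mathbf Z_L$, read $\mathbf b$ at the sampled leaves and pass one block per group upward. A group $g'$ sends its block, multiplied by $(\lambda_P/\lambda_{P'})\mathbf G_{c,\sigma}$, to each of the at most $\rho$ groups of the parent copy that it contains. Each group adds the blocks that it receives.

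Both passes cost $\mathrm{poly}(L,\rho)$ per group of a copy. By (3), a packet has at most $2^J\mu_v(F)/\nu$ groups. Lemma 3.2(b) then bounds the expected number of groups of copies at each depth by $2^{J+1}R^{1+\eta}$. $\square$

## 4 SPAFT: Sparse Fast Transform

We now approximate the whole output without knowing where its large entries are.

### 4.1 Sampling and Searching

A *sampler* supplies, in time $\mathrm{poly}(L,\rho)$, a probability distribution $(q_c)$ on the children of any node. We require $q_c>0$ whenever $\mathbf b_c\ne0$, and ignore children with $q_c=0$ from now on. The sampler has *mass* $m$ if there are numbers $m_v\ge0$, with $m_{\rm root}=m$, satisfying two conditions.

**C1.** $\|\mathbf b_v\|^2\le m_v$ for every node $v$.

**C2.** $\sum_c(m_c/q_c)\,\mathbf G_{c,\sigma}\mathbf G_{c,\sigma}^*\preceq m_v\mathbf I$ for every internal node $v$ and $\sigma\in\Sigma_v$.

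The algorithm does not need to know the $m_v$. There are two main examples.

- *Length-squared sampling.* Choose $m_x\ge|b_x|^2$ at the leaves, let $m_v$ be the subtree sums, and put $q_c=m_c/m_v$. Then C2 follows from (2). The choice $m_x=|b_x|^2$ gives $m=\|\mathbf b\|^2$.
- *Flat gates.* Suppose that every gate at a node with $p$ children has operator norm at most $p^{-1/2}$. Then the uniform sampler works with $m_v=\|\mathbf b_v\|^2$, for every $\mathbf b$.

Fix a target accuracy $K\ge2$ and a failure probability $\delta\le1/2$, and put $\beta=\delta/(4K)$. Two procedures call each other with an accuracy parameter $\kappa\in[1,K]$. **Estimate** evaluates a list of labels, and **Find** lists the large ones. They reduce $\kappa$ by factors $D_2$ and $D_1$, respectively, which we choose below. Every call uses fresh randomness.

Estimate follows random paths. Small blocks contribute little variance, so they can all share one path. The few large blocks are detected by Find and evaluated recursively.

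---

**Algorithm 1** Estimate$(v,S,\kappa)$, for $S\subseteq\Sigma_v$

Put $\kappa'=\max(1,\kappa/D_2)$. Return the average of $\lceil2L\kappa/\kappa'\rceil$ runs of the following procedure, Sweep$(v,S,\kappa')$.

1. If $v$ is a leaf, read $b_v$ and return the exact answer.
2. Call Find$(c,\kappa')$ for every child $c$. Let $S^+$ consist of those $\sigma\in S$ for which some child $c$ lists $\pi_c(\sigma)$.
3. If $S^+\ne\emptyset$, call Estimate$(c,\pi_c(S^+),\kappa')$ for every child. For $\sigma\in S^+$, obtain the answer by inserting these estimates into (1).
4. Draw one child $c$ with probability $q_c$, and let $\mathbf z=$ Sweep$(c,\pi_c(S\setminus S^+),\kappa')$. For $\sigma\in S\setminus S^+$, the answer is $\mathbf G_{c,\sigma}\mathbf z(\pi_c(\sigma))/q_c$.

---

Find uses a routine Prune$(v,S,\kappa)$. It forms $\Theta(\log(\rho L|S|/\beta))$ independent averages, each of $512\rho$ runs of Estimate$(v,S,\kappa)$. It takes medians of their real and imaginary coordinates to obtain blocks $\tilde{\mathbf y}(\sigma)$. It keeps the $\lfloor16\kappa\rfloor$ labels with the largest $\|\tilde{\mathbf y}(\sigma)\|$, or all of $S$ if it is shorter.

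---

**Algorithm 2** Find$(v,\kappa)$

If $\kappa=1$, return the empty list. Otherwise put $\kappa'=\max(1,\kappa/D_1)$ and repeat the following $\lceil8(\kappa/\kappa')\ln(2/\beta)\rceil$ times.

1. Use the sampler to draw a path $v=v_0,\dots,v_h$ to a leaf. Let $S_h=\Sigma_{v_h}$.
2. For $t=h-1,\dots,0$, let $S_t$ be the result of Prune at $v_t$, with parameter $\kappa$, on the list
$$\pi_{v_{t+1}}^{-1}(S_{t+1})\ \cup\bigcup_{c\text{ child of }v_t}\pi_c^{-1}\big(\mathrm{Find}(c,\kappa')\big).$$

Return the result of Prune at $v$, with parameter $\kappa$, on the union of the lists $S_0$.

---

SPAFT runs Find$({\rm root},K)$. It returns the values computed by the last Prune on the surviving labels, and zero elsewhere.

### 4.2 Approximation Guarantees

**Theorem 4.1.** *Consider a contractive butterfly with entry queries to $\mathbf b$ and a sampler of mass $m$. Let $K\ge2$, $\delta\in(0,1/2]$ and $\eta\in(0,1]$. For suitable $D_1,D_2$, SPAFT returns $\hat{\mathbf y}$ with at most $16K$ nonzero blocks such that, with probability at least $1-\delta$,*

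$$\max_{\sigma}\|\hat{\mathbf y}(\sigma)-\mathbf y(\sigma)\|\le\sqrt{m/K}.$$

*Its running time is $K^{1+\eta}\big(L\rho\log(K/\delta)\big)^{O(1/\eta^2)}$.*

If $L\rho\log(1/\delta)=K^{o(1)}$, letting $\eta$ tend slowly to zero gives time $K^{1+o(1)}$.

Define the weight $w_v(\sigma)=\|\mathbf y_v(\sigma)\|^2/m_v$, with weight zero when $m_v=0$. By (2) and C1, the weights at a node sum to at most one. We first show that a random path has a fair chance of leading from a large block to a relatively larger one.

**Lemma 4.2.** *Let $1\le\kappa'\le\kappa$ and $w_v(\sigma)>1/\kappa$. Draw a path $v=v_0,v_1,\dots$ from the sampler, and put $\sigma_0=\sigma$ and $\sigma_{t+1}=\pi_{v_{t+1}}(\sigma_t)$. Call $t$ an exit if $v_t$ is a leaf or has a child $c$ with $w_c(\pi_c(\sigma_t))>1/\kappa'$. With probability at least $\kappa'/(4\kappa)$, there is an exit $t$ such that $w_{v_s}(\sigma_s)\ge1/(4\kappa)$ for all $s\le t$.*

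*Proof.* If $0$ is an exit, the probability is one. Otherwise, let $\mathbf u_0$ be the unit vector in the direction of $\mathbf y_v(\sigma)$, and define

$$\mathbf u_{t+1}=\frac{\mathbf G_{v_{t+1},\sigma_t}^*\mathbf u_t}{q_{v_{t+1}}},\qquad A_t=\mathbf u_t^*\mathbf y_{v_t}(\sigma_t),\qquad M_t=m_{v_t}\|\mathbf u_t\|^2.$$

By (1), $A_t$ is a martingale. By C2, $M_t$ is a supermartingale. Writing $w_t=w_{v_t}(\sigma_t)$, we have $|A_t|^2\le M_tw_t$.

Let $\tau\ge1$ be the first time that is an exit or has $w_\tau<1/(4\kappa)$. Since $\tau-1$ is not an exit, $w_\tau\le1/\kappa'$. Let $p=\Pr[w_\tau\ge1/(4\kappa)]$. This event implies the event in the lemma. Optional stopping and Cauchy–Schwarz give

$$\sqrt{\frac{m_v}{\kappa}}\le A_0\le\mathbb E\sqrt{M_\tau w_\tau}\le\sqrt{\frac{m_v}{4\kappa}}+\sqrt{\frac{p\,m_v}{\kappa'}}.$$

Hence $p\ge\kappa'/(4\kappa)$. $\square$

**Lemma 4.3.** *Let $D_1,D_2\ge2$. The following hold for every node $v$ and $\kappa\in[1,K]$.*

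*(a) For each $\sigma\in S$, Estimate$(v,S,\kappa)$ is unbiased for $\mathbf y_v(\sigma)$, with covariance at most $(m_v/\kappa)\mathbf I$.*

*(b) Find$(v,\kappa)$ lists any fixed label of weight greater than $1/\kappa$ with probability at least $1-\beta$.*

*Proof.* Statement (b) is vacuous for $\kappa=1$. When $\kappa'=1$, Sweep makes no call to Estimate. We may therefore use induction on the recursion, proving (a) before (b) for each $\kappa$.

(a) We show by induction on the height $h$ of $v$ that Sweep is unbiased, with covariance at most $(2hm_v/\kappa')\mathbf I$. At a leaf it is exact. At an internal node, condition on the lists from step 2. Both steps 3 and 4 are then unbiased by (1), so it suffices to average their conditional variances.

Fix a unit vector $\mathbf u$. Put $a_c=\|\mathbf G_{c,\sigma}^*\mathbf u\|^2$ and $w_c=w_c(\pi_c(\sigma))$. Condition C2 says that $\sum_ca_cm_c/q_c\le m_v$.

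If $\sigma\in S^+$, the calls in step 3 are independent. The variance in direction $\mathbf u$ is then at most $\sum_ca_cm_c/\kappa'\le m_v/\kappa'$.

If $\sigma\notin S^+$, we bound the variance by the second moment, which is at most

$$\sum_c\frac{a_cm_c}{q_c}\Big(w_c+\frac{2(h-1)}{\kappa'}\Big).$$

For every child, $w_c\Pr[\sigma\notin S^+]\le1/\kappa'$. This is clear if $w_c\le1/\kappa'$. Otherwise it follows from (b), since $w_c\le1$ and $\beta\le1/\kappa'$. The total variance is thus at most $(1+1+2(h-1))m_v/\kappa'$, as claimed. Averaging the runs of Sweep proves (a).

(b) First consider Prune. By (a) and Chebyshev's inequality, each real coordinate of each average has squared error at most $m_v/(128\rho\kappa)$ with probability at least $3/4$. After taking medians, with probability at least $1-\beta/(4L)$,

$$\|\tilde{\mathbf y}(\sigma)-\mathbf y_v(\sigma)\|\le\tfrac18\sqrt{m_v/\kappa}\quad\text{for all }\sigma\in S.\tag{5}$$

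Suppose that (5) holds and that $\sigma\in S$ has weight at least $1/(4\kappa)$. Any label whose estimated norm is at least that of $\sigma$ has weight at least $1/(16\kappa)$. There are at most $16\kappa$ such labels, so $\sigma$ survives.

Now let $w_v(\sigma)>1/\kappa$, and condition on a path with an exit $t$ as in Lemma 4.2. If $v_t$ is a leaf, then $\sigma_t\in S_t$. Otherwise, one recursive call to Find makes $\sigma_t$ a candidate with probability at least $1-\beta$. If the calls to Prune along the path satisfy (5), then $\sigma_t,\sigma_{t-1},\dots,\sigma_0$ survive in turn.

One repetition therefore succeeds with probability at least $(1-5\beta/4)\kappa'/(4\kappa)\ge\kappa'/(8\kappa)$. All repetitions fail with probability at most $\beta/2$, and the final Prune fails with probability at most $\beta/4$. $\square$

*Proof of Theorem 4.1.* At most $K$ output labels have weight above $1/K$. By Lemma 4.3, all of them are listed, and (5) holds in the last Prune, except with probability at most $(K+1)\beta\le\delta$. This proves the error bound for both listed and unlisted labels.

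For the running time, consider the lists passed to Estimate with parameter $\kappa$. In Sweep, $|S^+|\le16\rho^2\kappa'$, and the parameter passed is $\kappa'$. The lists in step 2 of Find have length at most $32\rho^2\kappa$. We cut the final union in Find into pieces of this length, at most one per repetition.

Let $T_E(\kappa)$ be the worst-case cost of Estimate on lists of length at most $32\rho^2\kappa$, and let $T_F(\kappa)$ be that of Find. Since $\kappa/\kappa'\le K$, all logarithmic factors are $O(\log(L\rho K/\delta))$. Thus there is $\Gamma=(L\rho\log(K/\delta))^{O(1)}\ge1$, independent of $D_1$ and $D_2$, such that

$$\begin{aligned}
T_E(\kappa)&\le\Gamma D_2\big(\kappa+T_E(\kappa/D_2)+T_F(\kappa/D_2)\big),\\
T_F(\kappa)&\le\Gamma D_1\big(\kappa+T_E(\kappa)+T_F(\kappa/D_1)\big).
\end{aligned}$$

Terms with $\kappa/D_i\le1$ are omitted. Equal values of $D_1$ and $D_2$ would give only a quadratic bound. We instead choose

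$$D_1=(2\Gamma)^{1/\eta},\qquad D_2=(10\Gamma^2D_1)^{1/\eta},\qquad C_E=2\Gamma D_2,\qquad C_F=4\Gamma D_1C_E.$$

Since $C_E+C_F\le5\Gamma D_1C_E$, these values satisfy

$$\Gamma D_2+\Gamma D_2^{-\eta}(C_E+C_F)\le C_E,\qquad\Gamma D_1(1+C_E)+\Gamma D_1^{-\eta}C_F\le C_F.$$

Induction gives $T_E(\kappa)\le C_E\kappa^{1+\eta}$ and $T_F(\kappa)\le C_F\kappa^{1+\eta}$. Finally, $C_F=\Gamma^{O(1/\eta^2)}$. $\square$

### 4.3 Applications to Tensors and Other Transforms

In the following statements $\eta\in(0,1]$ is arbitrary.

**Sparse HOSVD Cores** One pass over a tensor prepares it for every later choice of orthonormal factors. Let $L$ and $\rho$ be as in Lemma 2.1, and write $\mathbf U=\bigotimes_k\mathbf U_k$ and $\mathbf b=\mathrm{vec}(\boldsymbol{\mathcal T})$.

**Corollary 4.4.** *After $O(L\cdot\mathrm{nnz}(\boldsymbol{\mathcal T}))$ preprocessing, the following holds for any factors with orthonormal columns, any integer $1\le s\le\prod_kr_k$ and any $\epsilon\in(0,1]$. With probability at least $1-\delta$, one can find an $s$-sparse core $\mathbf x$ with*

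$$\|\mathbf b-\mathbf U\mathbf x\|^2\le\min_{\mathbf x'\ s\text{-sparse}}\|\mathbf b-\mathbf U\mathbf x'\|^2+\epsilon\|\boldsymbol{\mathcal T}\|^2.$$

*The time is $O(\sum_kn_kr_k^2)+(s/\epsilon^2)^{1+\eta}\big(L\rho\log\frac{2s}{\epsilon\delta}\big)^{O(1/\eta^2)}$.*

*Proof.* Store the nonzeros in a binary trie with subtree sums of squares. This gives a sampler of mass $\|\mathbf b\|^2$. Apply Theorem 4.1 with $K=25s/\epsilon^2$, and keep the $s$ largest estimates.

Put $\gamma=\|\mathbf b\|/\sqrt K$. Pair each omitted index $\alpha$ of an optimal support with a selected index $\alpha'$ outside it. Then $|y_{\alpha'}|\ge|y_\alpha|-2\gamma$, so $|y_\alpha|^2-|y_{\alpha'}|^2\le4\gamma|y_\alpha|$. By orthogonality, the excess error is at most $s\gamma^2+4\gamma\sqrt s\,\|\mathbf b\|\le\epsilon\|\mathbf b\|^2$. $\square$

For a prescribed support, Theorem 3.1 gives expected excess error $\epsilon\|\boldsymbol{\mathcal T}\|^2$ over the best core on that support, with no pass over the tensor.

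**Sparse Fourier Transforms in High Dimension** Here no access beyond entry queries is needed.

**Corollary 4.5.** *Let $H=\mathbb Z_{n_1}\times\cdots\times\mathbb Z_{n_d}$, where every prime factor of $|H|$ is at most $\rho$. From entry queries to $\mathbf b\in\mathbb C^H$, one can approximate its unitary Fourier transform to entrywise error $\|\mathbf b\|/\sqrt K$, with probability at least $1-\delta$, in time*

$$K^{1+\eta}\big(\rho\log|H|\log(K/\delta)\big)^{O(1/\eta^2)}.$$

*Proof.* Take a chain $H=H_0>\dots>H_L=\{0\}$ with prime indices, refining one coordinate at a time. Nodes at depth $j$ are cosets $g+H_j$ with fixed representatives. Their labels are the characters $\chi$ of $H_j$, with scalar blocks $|H_j|^{-1/2}\sum_{h\in H_j}\overline{\chi(h)}\,b_{g+h}$. The maps $\pi_c$ restrict characters. Each step is unitary, and its gates have modulus $p^{-1/2}$ when the index is $p$. Apply Theorem 4.1 with the uniform sampler. $\square$

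For example, suppose that the spectrum has $k$ nonzeros whose magnitudes lie within a factor $M$ of each other. With $K=5kM^2$, the $k$ largest estimates identify the support exactly. For any support, this takes time $k^{1+o(1)}$ when $M\rho\log|H|=k^{o(1)}$ and $\delta$ is constant.

**Fourier Learning under General Distributions** Let $\mathcal D$ be a distribution of full support on $[n]^N$, with $n\ge2$. For each prefix $x_{<j}$, let $\phi_a(\cdot\mid x_{<j})$, $a\in[n]$, be an orthonormal basis for the conditional law of $x_j$. Assume that these bases and conditional probabilities can be computed in time $\mathrm{poly}(N,n)$. Put $\phi_\alpha(x)=\prod_j\phi_{\alpha_j}(x_j\mid x_{<j})$. This includes the usual bases for product distributions.

**Corollary 4.6.** *Given queries to $f:[n]^N\to[-1,1]$ and $\gamma\in(0,1/2]$, one can approximate all coefficients $\mathbb E_{\mathcal D}[f\phi_\alpha]$ to within $\gamma$, with probability at least $1-\delta$, in time $\gamma^{-2(1+\eta)}\big(Nn\log\frac1{\gamma\delta}\big)^{O(1/\eta^2)}$.*

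*Proof.* Use prefixes of $x$ as nodes and suffixes of $\alpha$ as labels. Set $b_x=f(x)\sqrt{\mathcal D(x)}$. The gates $\phi_a(x_j\mid x_{<j})\sqrt{\mathcal D(x_j\mid x_{<j})}$ form unitary steps. The choice $m_x=\mathcal D(x)$ gives a sampler of mass one. Take $K=\gamma^{-2}$. $\square$

## 5 Related Works

Sections 3 and 4 correspond to the two terms of the SPALS sampling distribution [5], and they share its additive form of guarantee. Exact leverage samplers are known for Khatri–Rao products [2] and for monotone lower column subsets of Kronecker products [18]. Both lead to dense sampled systems. For the full Kronecker product, Fahrbach, Fu and Ghadiri [9] obtain a leading cost of $\tilde O(R^{1.626}/\epsilon)$ in the balanced case. Sampling each factor separately [8] is linear in $R$, with overhead exponential in $N$. These methods achieve relative error, which is stronger than ours. Our results allow arbitrary or unknown supports, with exponent arbitrarily close to one.

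Searching a tree of output labels goes back to Goldreich and Levin [10] and Kushilevitz and Mansour [15]. Nearly linear versions are known for the Walsh–Hadamard transform [16] and the one-dimensional Fourier transform [11]. On $\mathbb Z_n^d$, the dimension-independent algorithms of [14] and [3] take cubic and almost quadratic time in the sparsity. The recursive exploration of the FFT computation tree in [3] is the closest precedent for Find. It relies on aliasing filters and recovers exactly sparse spectra without a restriction on their dynamic range. Corollary 4.5 lowers the exponent when additive error suffices.

Beyond Fourier bases, algorithms polynomial in the sparsity or inverse accuracy are known for product distributions [1], Bayesian networks [12] and bounded orthonormal product bases [6]. Schwarz and Van den Nest [19] use an access model close to ours. They find the large outputs of product unitaries and of the Fourier transform in polynomial time. We know of no earlier almost linear bound for general Kronecker products or butterflies.

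Several ingredients are standard. Estimating one inner product by length-squared sampling appears, for example, in [20]. Butterfly factorizations are studied in [17]. The copying in Section 3 is a form of splitting and Russian roulette [13]. What we add is the packet construction with Lemma 3.2, and the mutual recursion at two different rates with Lemmas 4.2 and 4.3.

## 6 Lower Bounds

Four short observations explain the form of our results.

**The Exponent of $K$** For the Walsh–Hadamard transform and $b_x=\pm2^{-L/2}$, the first output is the mean of the signs. The length-squared sampler is uniform and gives no information. For large $L$, estimating this one output to within $K^{-1/2}$ requires $\Omega(K)$ queries [4].

**The Sampler** Let all Kronecker factors be $2\times2$ identities, and let $\mathbf b$ be an unknown standard basis vector. An answer for $K=5$ locates its nonzero entry, which takes $\Omega(2^L)$ entry queries. Thus Theorem 4.1 cannot hold with entry queries alone for general gates.

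**The Dependence on Accuracy** Take every factor to be the $3\times2$ matrix with columns $(1,1,1)/\sqrt3$ and $(1,0,-1)/\sqrt2$, indexing from zero. Given sets $X,\Lambda\subseteq\{0,1\}^N$ of size $R$, let $\mathbf b$ be the indicator of $X$. Output $\alpha\in\Lambda$ is at least $3^{-N/2}$ if some $x\in X$ is orthogonal to $\alpha$, and is zero otherwise. Taking $\epsilon=3^{-N}/(100R)$ therefore solves Orthogonal Vectors with probability above $0.9$. A version of Theorem 3.1 with time $R^{2-c}\,\mathrm{poly}(L,\rho,\log(1/\epsilon))$, for a fixed $c>0$, would refute the randomized Orthogonal Vectors conjecture [21] in our machine model. A related Fourier lower bound appears in [3].

**One Block per Child** Suppose that (1) could use two blocks of the same child. A tree consisting of one path could then append qubits and apply Hadamard and Toffoli gates, with basis states as labels. Approximating its outputs to a small constant error decides every problem in BQP. Extending Theorem 4.1 to such recursions would therefore simulate quantum computation in polynomial time.

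## 7 Discussion

A contractive butterfly of small depth and width can be sampled in time almost proportional to the number of outputs sought, with additive error. Leverage scores suffice when those outputs are known. The data distribution, or flatness of the gates, suffices to find them.

The results are asymptotic, and we have not optimized or tested the algorithms. The overhead in Theorem 4.1 makes it useful for tensors of high order with small factor ranks, rather than for third-order tensors. We do not obtain error relative to the optimal residual, or a faster CP update for general nonorthogonal factors. Relative error by iterative refinement would require accurate access to the residual at the sampled entries. It remains open whether structured supports, such as arbitrary downward closed sets, permit this in almost linear time, and whether our overheads can be made polynomial in the depth and width.
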